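# Structure Estimation for Binary Markov Networks without Incoherence or Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study recovery of the graph of a binary Markov network with $p$ nodes, maximum degree $d$ and smallest interaction $\alpha$. The only regularity condition is that the $2\times2$ table of each pair of variables, given the others, is nondegenerate on average. Under this condition, a selection rule based on conditional likelihoods recovers the graph from $O\{(d+\alpha^{-2})\log p\}$ observations and estimates every interaction at the rate $\sqrt{(\log p)/n}$. No incoherence, eigenvalue or width assumption is needed. The sample size is minimax optimal when $d\alpha^2$ is bounded, and optimal up to a factor $\log d$ whenever $d\le\sqrt p$. The rule takes time exponential in $d$. We also give a polynomial-time estimator whose error depends linearly, rather than exponentially, on the width.

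KEY WORDS: Conditional likelihood, Graphical model, Ising model, Markov network, Minimax rate, Model selection.

## 1 Introduction

A Markov network describes the conditional independence relations among $p$ variables by an undirected graph. For binary variables with pairwise interactions (the Ising model), a basic question is how many independent observations determine this graph. We write $n$ for the sample size, $q$ for the number of edges, $d$ for the maximum degree and $\alpha$ for the smallest nonzero interaction.

One group of results concerns penalized pseudo-likelihood. Guo et al. (2010) analyzed a joint $\ell_1$-penalized estimator, JOSE, under dependency and incoherence conditions on the Fisher information. For $n\gtrsim q^3\log p$ they proved an $\ell_2$ error of order $\sqrt{q(\log p)/n}$, and graph recovery if also $n\gtrsim q\alpha^{-2}\log p$. Under nodewise versions of these conditions, Ravikumar et al. (2010) require $n\gtrsim(d^3+d\alpha^{-2})\log p$. Incoherence can fail in simple networks (Bento and Montanari, 2009).

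A second group replaces these conditions by a bound $\omega$ on the width, the largest $\ell_1$ norm of the parameters at a node (Santhanam and Wainwright, 2012; Vuffray et al., 2016; Klivans and Meka, 2017; Wu et al., 2019). For example, Wu et al. (2019) require $n\gtrsim\omega^2e^{12\omega}\alpha^{-4}\log p$. All of these bounds, including those for exhaustive search, are exponential in $\omega\ge d\alpha$. This is unavoidable for some networks, but it is very pessimistic for hubs and spin glasses with interactions of size $d^{-1/2}$.

More recent work goes beyond bounded width. Gaitonde and Mossel (2024) and Chandrasekaran and Klivans (2025) obtained polynomial sample bounds for spin glasses by controlling typical local fields instead of the largest ones. Daskalakis et al. (2025) obtained total variation and Frobenius bounds under operator norm and log-Sobolev assumptions. For Gaussian networks, Misra et al. (2020) removed eigenvalue conditions with a sample size of the product form $d\alpha^{-2}\log p$. To our knowledge, none of this work gives graph recovery at the rate $\alpha^{-2}\log p$ for a general class of Ising models of unbounded width.

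We show that $n\gtrsim(d+\alpha^{-2})\log p$ suffices under a single scalar condition on each pair of variables. The condition follows from bounded width. It also follows from the dependency condition of Ravikumar et al. (2010) alone, and from that of Guo et al. (2010) when the individual interactions are bounded. In all three cases our requirement reduces to $n\gtrsim\alpha^{-2}\log p$. We obtain this with a different estimator and make no new claim about JOSE itself.

Our method draws on several known ideas. We remove nuisance parameters by conditioning on their sufficient statistics (Cox, 1958), and we compare models by pairwise tests (Birgé, 2006). The analysis uses a thinning borrowed from local case-control sampling (Fithian and Hastie, 2014), an inequality of Littlewood–Offord type (Erdős, 1945), and the lemma of Sauer (1972). Two steps appear to be new. The first shows that conditioning on $O(d)$ integer-valued statistics leaves tests with the parametric error exponent once $n\gtrsim d\log n$. The second shows that few false neighborhoods are hard to reject, even if the covariance matrix is badly conditioned.

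Section 2 defines the estimators and Section 3 states their properties. Section 4 gives examples, and Section 5 notes an extension. Proofs are in the Appendices.

## 2 Methodology

We first describe a direct estimator of one interaction, and then the selection rule behind the main result.

### 2.1 Problem Setup and Odds Ratio Estimation

Let $x_1,\dots,x_n$, $n\ge2$, be independent copies of $X\in\{-1,1\}^p$, where

$$
\mathrm P(X=x)\propto\exp\Big(\sum_j\theta^0_{j,j}x_j+\sum_{j<k}\theta^0_{j,k}x_jx_k\Big),\qquad \theta^0_{k,j}=\theta^0_{j,k}. \tag{1}
$$

Recoding to $\{0,1\}$ multiplies the interactions by four and preserves the graph. The local field at node $j$ is $h_j=\theta^0_{j,j}+\sum_{k\ne j}\theta^0_{j,k}X_k$, so that $\mathrm P(X_j=y\mid X_{-j})=e^{yh_j}/(2\cosh h_j)$.

The procedures take as inputs a degree bound $1\le d<p$, a signal level $\alpha\in(0,1]$, an error probability $\delta\in(0,1/4]$, and the constant $\tau\in(0,1/4]$ of Section 3. Put

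$$
\kappa=\tau/2,\quad R=\lceil\tfrac12\log(1/\kappa)\rceil,\quad K=2Rn+1,\quad L=\log(p/\delta),\quad H=\log(2pK/\delta).
$$

Write $h_\beta(x)=\beta_0+\sum_k\beta_kx_k$. We call $\beta$ a *grid vector* if its entries are multiples of $1/n$, at most $d$ slopes are nonzero, $|\beta_k|\le R$ for every slope, and $|\beta_0|\le(d+1)R$. There are at most $(pK)^{d+1}$ grid vectors. Supports and sign patterns always refer to the slopes.

Fix $j\ne k$ and let $Z$ collect the other variables. Then

$$
\pi_{ab}(z)=\mathrm P(X_j=a,X_k=b\mid Z=z)\propto\exp\{ag_1(z)+bg_2(z)+ab\,\theta^0_{j,k}\}, \tag{2}
$$

where $g_1$ and $g_2$ are affine. Hence $N_+=\mathrm E(\pi_{++}\pi_{--})$ and $N_-=\mathrm E(\pi_{+-}\pi_{-+})$ satisfy $N_+/N_-=\exp(4\theta^0_{j,k})$.

On the first half of the sample, fit a table $\widehat\pi$ of the form (2) in one of two ways.

- The *subset pilot* uses least squares on the four cell indicators. Here $g_1,g_2$ are given by grid vectors, and the interaction is a multiple of $1/n$ in $[-R,R]$.
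- The *convex pilot* maximizes the multinomial likelihood over coefficient vectors of $\ell_1$ norm at most $2\omega$, where $\omega\ge\max_j\sum_{k=1}^p|\theta^0_{j,k}|$ is given.

Let $\widehat N_+$ be the average over the second half of

$$
1\{X_j=X_k=1\}\widehat\pi_{--}(Z)+1\{X_j=X_k=-1\}\widehat\pi_{++}(Z)-\widehat\pi_{++}(Z)\widehat\pi_{--}(Z), \tag{3}
$$

and define $\widehat N_-$ likewise from the other two cells. This is the usual first-order correction for a product of regression functions (Robins et al., 2008). Finally, set

$$
\widetilde\theta_{j,k}=\frac14\log\frac{\max(\widehat N_+,\tau^2)}{\max(\widehat N_-,\tau^2)}. \tag{4}
$$

### 2.2 Conditional Likelihood Selection

Our bound on the bias of (4) is of order $d(\log p)/n$ at best, which is too large for the main result. We therefore remove the nuisance parameters exactly. Fix a node $j$, write $y_i=x_{i,j}$, and consider grid vectors with slopes indexed by $k\ne j$.

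First we discard vectors that fit badly. Let

$$
\ell_n(\beta)=\frac1n\sum_{i=1}^n\{y_i-\tanh h_\beta(x_i)\}^2,\qquad \epsilon=\frac{\kappa^2}{4}\{\tanh(R+1)-\tanh R\}^2 .
$$

A grid vector is a *candidate* if its nonzero slopes have magnitude at least $\alpha$ and $\ell_n(\beta)$ is within $\epsilon$ of the minimum over the grid. Let $\mathcal C_s$ be the set of candidates with sign pattern $s\in\{-1,0,1\}^{p-1}$.

For $\emptyset\ne B\subseteq U$, define the *fiber* $F$ of $y$ as the set of $u\in\{-1,1\}^n$ such that

$$
\sum_iu_i=\sum_iy_i,\qquad \sum_iu_ix_{i,k}=\sum_iy_ix_{i,k}\quad\text{for all }k\in U\setminus B .
$$

For $\gamma\in\mathbb R^B$, the conditional likelihood is

$$
\mathcal L_{U,B}(\gamma)=\frac{\exp(\sum_iy_i\gamma^{\mathsf T}x_{i,B})}{\sum_{u\in F}\exp(\sum_iu_i\gamma^{\mathsf T}x_{i,B})}. \tag{5}
$$

If $U$ contains the neighbors of $j$, then (5) at the true coefficients is the conditional probability of $y$ given its fiber and the data on the other nodes.

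For distinct patterns $s,t$ with $\mathcal C_s$ and $\mathcal C_t$ nonempty, let $U$ be the union of their supports and put

$$
\Lambda(s,t)=\max_{\emptyset\ne B\subseteq U}\Big\{\max_{\beta\in\mathcal C_s}\log\mathcal L_{U,B}(\beta_B)-\max_{\beta\in\mathcal C_t}\log\mathcal L_{U,B}(\beta_B)-4H|B|\Big\}. \tag{6}
$$

We select the pattern $s$ for which $\Lambda(s,t)>\Lambda(t,s)$ against every competitor $t$. If there is none, we return the zero pattern. With $\widehat S$ the selected support, we estimate $\theta^0_{j,k}$ for $k\in\widehat S$ by maximizing $\mathcal L_{\widehat S,\{k\}}$ over $[-R,R]$.

The denominator of (5) can be computed by dynamic programming over partial sums. For fixed $\tau$, the whole procedure takes $(np)^{O(d)}$ operations.

## 3 Theoretical Properties

We use one regularity condition.

**(C) Nondegeneracy:** For every pair $j\ne k$, the table (2) satisfies $\mathrm E\{\min_{a,b}\pi_{ab}(Z)\}\ge\tau$.

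Up to a factor of four, $\min_{a,b}\pi_{ab}$ equals $(\sum_{a,b}1/\pi_{ab})^{-1}$, the information for the log odds ratio of a $2\times2$ table. Condition (C) asks only that this information be bounded below on average. Some such condition is needed, because a strongly ferromagnetic clique requires exponentially many observations (Santhanam and Wainwright, 2012).

Throughout, $c$, $C$ and $M$ are positive constants that depend only on $\tau$. Norms of $\widehat\theta-\theta^0$ are taken over the interactions.

**Theorem 1** *(Parameter estimation). Suppose that (C) holds and all degrees are at most $d$. With probability at least $1-\delta$, the estimator (4) satisfies $\|\widetilde\theta-\theta^0\|_\infty\le e_n$, where*

*(i) $e_n=M\sqrt{L/n}$ for the subset pilot, provided $n\ge d^2L$;*

*(ii) $e_n=M(1+\omega)\sqrt{L/n}$ for the convex pilot.*

*On this event, $\widehat\theta_{j,k}=\widetilde\theta_{j,k}1\{|\widetilde\theta_{j,k}|>e_n\}$ satisfies $\|\widehat\theta-\theta^0\|_2\le2\sqrt q\,e_n$.*

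The next theorem is the main result.

**Theorem 2** *(Structure estimation). Suppose that (C) holds, all degrees are at most $d$, and every nonzero interaction has magnitude at least $\alpha$. There is an estimator $\widehat\theta$ such that, if*

$$
n\ge C\,(d+\alpha^{-2})\log(p/\delta), \tag{7}
$$

*then with probability at least $1-\delta$ we have $\operatorname{sgn}\widehat\theta_{j,k}=\operatorname{sgn}\theta^0_{j,k}$ for all $j<k$, and*

$$
\|\widehat\theta-\theta^0\|_\infty\le M\sqrt{L/n},\qquad \|\widehat\theta-\theta^0\|_2\le M\sqrt{qL/n}.
$$

The estimator is that of Section 2.2 when $\alpha\ge1/d$, and that of Theorem 1(i) otherwise.

**Theorem 3** *(Lower bound). There are absolute constants $\tau_0,c_0>0$ with the following property. Let $\tau\le\tau_0$ and $p\ge4d$. If an estimator recovers the graph with probability at least $1-\delta$ for every model in Theorem 2, then*

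$$
n\ge c_0\Big\{\frac{\log(p/\delta)}{\alpha^2}+\frac{d\log(p/d)}{\log(2d)}\Big\}.
$$

Thus (7) is optimal up to a constant when $d\alpha^2$ is bounded. For fixed $\delta$ and $d\le\sqrt p$, it is always optimal up to a factor of order $\log(2d)$. We have not closed this gap, and we do not know whether (7) can be attained in polynomial time.

## 4 Examples

The following lemma makes (C) easy to verify.

**Lemma 1** *If $\max_j\mathrm E|h_j|\le J$, then (C) holds with a constant $\tau$ that depends only on $J$.*

In particular, bounded width implies (C).

**Example 1: Joint Dependency Condition.** Guo et al. (2010) use variables $Y_j\in\{0,1\}$ without main effects. With the design matrix of their Hessian formula (24), their condition (A) says that every interaction vector $v$ supported on the edges satisfies

$$
\sum_j\mathrm E\Big\{\eta_j\Big(\sum_kv_{j,k}Y_k\Big)^2\Big\}\ge\tau_{\min}\|v\|_2^2,\qquad \sum_j\mathrm E\Big(\sum_kv_{j,k}Y_k\Big)^2\le\tau_{\max}\|v\|_2^2,
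$$

where $\eta_j=\operatorname{Var}(Y_j\mid Y_{-j})\le\mathrm P(Y_j=1\mid Y_{-j})$.

Taking $v$ to be the indicator of one edge gives $\mathrm P(Y_j=Y_k=1)\ge\tau_{\min}/2$. Taking the indicator of the $d_j$ edges at node $j$ then gives $(d_j\tau_{\min}/2)^2\le\tau_{\max}d_j$. So (A) forces $d\le4\tau_{\max}/\tau_{\min}^2$.

If the interactions are also bounded, so is the width. Theorem 1(ii) then gives both of their conclusions in polynomial time, without incoherence and without the requirement $n\gtrsim q^3\log p$. The signal condition improves from $\alpha\gtrsim\sqrt{q(\log p)/n}$ to $\alpha\gtrsim\sqrt{(\log p)/n}$. We do not claim that (A) implies (C) for unbounded interactions.

Width-based theory also applies to this example. The remaining examples allow unbounded width.

**Example 2: Nodewise Dependency Condition.** Ravikumar et al. (2010) consider (1) without main effects. With $S$ the neighborhood of $j$, they assume

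$$
\mathrm E\{\operatorname{sech}^2(h_j)X_SX_S^{\mathsf T}\}\succeq C_{\min}I,\qquad \mathrm E(X_{-j}X_{-j}^{\mathsf T})\preceq D_{\max}I .
$$

Since $h^2\operatorname{sech}^2h\le1$, the first bound gives $\sum_k(\theta^0_{j,k})^2\le1/C_{\min}$. Hence $d\alpha^2\le1/C_{\min}$ and $\mathrm Eh_j^2\le D_{\max}/C_{\min}$. Theorem 2 therefore replaces their $(d^3+d\alpha^{-2})\log p$ by the optimal $\alpha^{-2}\log p$, and it drops incoherence.

**Example 3: Hubs and Spin Glasses.** Take no main effects. A star with $d$ interactions equal to $d^{-1/2}$ has $\mathrm Eh_j^2\le2$ at every node.

Next, suppose that the eigenvalues of the interaction matrix lie in an interval of length $1-\zeta$, where $\zeta>0$. The Poincaré inequality of Eldan et al. (2022) gives $\operatorname{Var}(v^{\mathsf T}X)\le\|v\|_2^2/\zeta$, so $\mathrm Eh_j^2\le1/\zeta$.

In both cases, with interactions of order $d^{-1/2}$, Theorem 2 needs $O(d\log p)$ observations. Width-based bounds are exponential in $\sqrt d$.

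**Example 4: Antiferromagnetic Clique.** Put interaction $-1$ on all pairs among $d+1$ nodes, and set the other parameters to zero. Let $\Sigma$ be the sum of these $d+1$ variables. The probability of a configuration is proportional to $e^{-\Sigma^2/2}$. Comparison with the central binomial coefficient gives $\mathrm P(\Sigma=u)\le e^{(1-u^2)/2}$.

Thus $\mathrm E|h_j|\le1+\mathrm E|\Sigma|$ is bounded by an absolute constant, and (C) holds. Here the width is $d$, and the covariance matrix has an eigenvalue of order at most $1/d$.

## 5 Extension to General Binary Designs

The analysis of the selection rule at node $j$ uses only the sparse logistic form of $X_j$ given $X_{-j}$, and condition (C) for pairs that contain $j$. The other variables need not follow an Ising model or have bounded degree. Proposition 6 below is therefore also a support recovery theorem for sparse logistic regression with binary covariates, with no restricted eigenvalue assumption.

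## Appendix I: Main Propositions and Proofs of Theorems

This appendix states six propositions and derives the theorems from them. The propositions are proved in Appendix II.

The idea behind Theorem 2 is to assign a level $\nu$ to the false edges of each competing neighborhood. By Propositions 3 and 5, a competitor of level $\nu$ can be rejected with error exponent of order $n\min(1,\alpha^2\nu)$. By Proposition 4, at most $(2p)^\nu$ sets of false edges have level $\nu$. Under (7), the exponent dominates the logarithm of this count at every level.

**Proposition 1** *(Consequences of nondegeneracy) Under (C), for $j\ne k$ the event $E_{j,k}=\{\min_{a,b}\pi_{ab}(Z)\ge\kappa\}$ has probability at least $\kappa$. On this event:*

*(i) each value of $X_k$ has probability at least $2\kappa$ given $Z$;*

*(ii) $|h_j|\le R$ for both values of $X_k$;*

*(iii) $\operatorname{Var}(X_k\mid X_{-k})\ge\kappa$.*

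*Consequently $|\theta^0_{j,k}|\le R$ and $|\theta^0_{j,j}|\le(d+1)R$.*

**Proposition 2** *(Accuracy of the pilots) Under the conditions of Theorem 1, with probability at least $1-\delta/2$, for all pairs, $\mathrm E_Z\|\widehat\pi(Z)-\pi(Z)\|_2^2$ is at most $C\sqrt{L/n}$ in case (i) and $C\omega\sqrt{L/n}$ in case (ii).*

For the remaining propositions, assume (C) and fix a node $j$. Let $S$ be its neighborhood, let $\beta^0$ satisfy $h_{\beta^0}=h_j$, and let $s^0$ be the sign pattern of $\beta^0$. Put $r_k=X_k-\mathrm E(X_k\mid X_{-k})$, so that $\mathrm Er_k^2\le1$. A vector $\xi\in\{-1,1\}^T$ is *balanced* if

$$
\mathrm E\Big|\sum_{k\in T}\xi_kr_k\Big|\le3\sqrt{|T|}.
$$

When $|T|=1$, both signs are balanced.

**Proposition 3** *(Anti-concentration) Let $j\notin T\ne\emptyset$, let $\xi\in\{-1,1\}^T$ be balanced, and let $B\subseteq T$ have $|B|\ge|T|/2$. Suppose that $\xi_k\gamma_k\ge a>0$ for all $k\in B$. Then, for every function $\mu$ of the variables outside $T\cup\{j\}$,*

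$$
\mathrm P\Big(|h_j|\le R,\ \ |\gamma^{\mathsf T}X_B-\mu|\ge\kappa^2a\sqrt{|T|}/12\Big)\ge\kappa^2 .
$$

Let $O$ be the set of nodes outside $S\cup\{j\}$. A *false pattern* is a vector $A\in\{-1,0,1\}^O$ with at most $d$ nonzero entries. A *witness* for $A$ is a nonempty set $T\subseteq O$ together with a balanced $\xi\in\{-1,1\}^T$, such that $B=T\cap\operatorname{supp}A$ has $|B|\ge|T|/2$ and $\xi_k=A_k$ on $B$.

The *level* $\nu(A)$ is the largest value of $|T|$ among witnesses, and $\nu(0)=0$. For $A\ne0$ we have $1\le\nu(A)\le2d$. Levels depend on the true distribution and are used only in the proof.

**Proposition 4** *(Counting) For each integer $\nu\ge0$, at most $(2p)^\nu$ false patterns have level at most $\nu$.*

**Proposition 5** *(Power of the conditional likelihood) Let $S\subseteq U$, $j\notin U$, $|U|\le2d$ and $\emptyset\ne B\subseteq U$. Let $\beta$ be any fixed real vector supported in $U$, and put*

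$$
\Delta=h_j-h_\beta,\qquad G=\{|h_j|\le R+1,\ |h_\beta|\le R+1\}.
$$

*Suppose that, for some $\rho\in(0,1]$,*

$$
\mathrm P\big(G,\ |\Delta-\mu(X_{U\setminus B})|\ge\rho\big)\ge\kappa^2/2\quad\text{for every function }\mu. \tag{8}
$$

*If $n\ge Cd\log(n+1)$, then*

$$
\mathrm E\sqrt{\mathcal L_{U,B}(\beta_B)/\mathcal L_{U,B}(\beta^0_B)}\le2\exp(-cn\rho^2).
$$

**Proposition 6** *(Selection at one node) Suppose that $|S|\le d$ and $|\beta^0_k|\ge\alpha$ for $k\in S$. There is a constant $C_1$, depending only on $\tau$, such that if $n\ge C_1(d+\alpha^{-2})H$, the rule of Section 2.2 selects $s^0$ with probability at least $1-4e^{-2H}$.*

**Proof of Theorem 1.** Given the first half of the sample, (3) lies in $[-1,1]$ and has mean

$$
N_+-\mathrm E_Z\{(\pi_{++}-\widehat\pi_{++})(\pi_{--}-\widehat\pi_{--})\}.
$$

The analogous statement holds for $N_-$. By Hoeffding's inequality, with probability at least $1-\delta/2$, for all pairs,

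$$
|\widehat N_\pm-N_\pm|\le C\sqrt{L/n}+\mathrm E_Z\|\widehat\pi-\pi\|_2^2 .
$$

By (C) and Jensen's inequality, $N_\pm\ge\tau^2$. Therefore

$$
|\widetilde\theta_{j,k}-\theta^0_{j,k}|\le\frac{|\widehat N_+-N_+|+|\widehat N_--N_-|}{4\tau^2},
$$

and Proposition 2 gives the entrywise bounds. Thresholding sets every non-edge to zero and leaves an error of at most $2e_n$ on each edge. □

**Proof of Theorem 2.** If $\alpha<1/d$, then (7) with $C$ large gives $n\ge d^2L$ and $2e_n<\alpha$. Theorem 1(i) then proves the claim.

Let $\alpha\ge1/d$. Run the selection step on the first $n_0=\lceil C(d+\alpha^{-2})L\rceil$ observations, with the grid, $K$ and $H$ computed from $n_0$. Since $n_0\le3Cp^2L$, we have $H\le C'(L+\log C)$, where $C'$ does not depend on $C$. So Proposition 6 applies when $C$ is large. All signed neighborhoods are then correct, except with probability $4pe^{-2H}\le\delta/2$.

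Refit using all $n$ observations, taking the estimate from node $j$ when $j<k$. Condition (7) with $C$ large implies the sample size requirement of Proposition 5. Put $a=M\sqrt{L/n}$. Once $M$ is fixed, $a\le\alpha/2$ for $C$ large.

For $k\in S$, let $\beta$ equal $\beta^0$ except that $\beta_k=\beta_k^0\pm a$. Then $|h_j|\le R$ implies $G$. Proposition 3 with $T=B=\{k\}$ gives (8) with $U=S$ and $\rho=\kappa^2a/12$. By Proposition 5 and Markov's inequality,

$$
\mathrm P\{\mathcal L_{S,\{k\}}(\beta_k^0\pm a)\ge\mathcal L_{S,\{k\}}(\beta_k^0)\}\le2\exp(-cM^2L).
$$

For $M$ large, these probabilities sum to at most $\delta/2$ over all edges and both signs. Outside these events, concavity of $\log\mathcal L$ places every maximizer within $a$ of the true value. This preserves the signs and gives both error bounds. □

**Proof of Theorem 3.** By Lemma 1 and Example 4, all models used below satisfy (C) with an absolute constant $\tau_0$.

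Let $\mathrm P_0$ be the uniform distribution. Consider the mixture that places a single interaction $\alpha$ on one of $\lfloor p/2\rfloor$ disjoint pairs, chosen uniformly. Its likelihood ratio $\Phi$ for the whole sample satisfies

$$
\mathrm E_0\Phi^2=1+\frac{(1+\tanh^2\alpha)^n-1}{\lfloor p/2\rfloor}.
$$

Suppose $n\alpha^2\le L/12$. The numerator is then at most $(p/\delta)^{1/12}-1\le p/(12\delta)$, so $\mathrm E_0\Phi^2\le1+1/(4\delta)$.

Under $\mathrm P_0$ the estimator returns a nonempty graph with probability at most $\delta$. By the Cauchy–Schwarz inequality, it does so under the mixture with probability at most $\sqrt{\delta+1/4}<3/4$. This is a contradiction, so $n>L/(12\alpha^2)$.

Next place the clique of Example 4 on a uniformly chosen set of $d+1$ nodes. There are at least $(p/d)^d\ge4$ choices. Since $\mathrm P_0(|\Sigma|\le1)\ge1/(d+2)$, each model has density at most $e^{1/2}(d+2)$ with respect to $\mathrm P_0$. Fano's inequality gives

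$$
n\{\tfrac12+\log(d+2)\}\ge\tfrac34d\log(p/d)-\log2\ge\tfrac14d\log(p/d).
$$

Averaging the two lower bounds proves the theorem. □

## Appendix II: Proofs of Propositions

**Proof of Lemma 1:** With probability at least $3/4$ we have $|h_k|\le4J$. On this event, each value of $X_k$ has probability at least $e^{-8J}/2$ given $X_{-k}$. The two corresponding values of $h_j$ differ by $2|\theta^0_{j,k}|$. Hence $J\ge\mathrm E|h_j|\ge\frac34e^{-8J}|\theta^0_{j,k}|$, which bounds the interaction.

With probability at least $1/2$, both $|h_j|$ and $|h_k|$ are at most $4J$. Then $|g_1(Z)|$ and $|g_2(Z)|$ are at most $4J+|\theta^0_{j,k}|$. All four cells of (2) are then bounded below in terms of $J$. □

**Proof of Proposition 1:** We have $2\kappa\le\mathrm E\min_{a,b}\pi_{ab}\le\kappa+\mathrm P(E_{j,k})$, and (i) is immediate.

For (ii), when $X_k=b$ we have $e^{2h_j}=\pi_{+b}/\pi_{-b}\in[\kappa,1/\kappa]$. For (iii), both values of $X_k$ have probability at least $\kappa$ given $X_{-k}$, so the variance is at least $4\kappa(1-\kappa)\ge\kappa$.

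The two values of $h_j$ in (ii) differ by $2|\theta^0_{j,k}|$, so $|\theta^0_{j,k}|\le R$. The bound on $\theta^0_{j,j}$ then follows from (ii). □

**Proof of Proposition 2:** (i) The excess squared loss of a table $\pi'$ over $\pi$ is bounded. Its mean is $D(\pi')=\mathrm E\|\pi'-\pi\|_2^2$, and its variance is at most $CD(\pi')$. The class of tables has log-cardinality at most $CdH$. Bernstein's inequality and a union bound over tables and pairs give, with the required probability,

$$
D(\widehat\pi)\le C\{\min_{\pi'}D(\pi')+dH/n\}.
$$

By Proposition 1, rounding the true coefficients gives $\min_{\pi'}D(\pi')\le C(d/n)^2\le CdH/n$.

It remains to bound $dH$. We have $H\le C(L+\log n)$ and $\log n\le3L+2\sqrt{n/(d^2L)}$. Since $n\ge d^2L$, this gives $dH\le C\sqrt{nL}$.

(ii) The true coefficients are feasible. The negative log-likelihood of one observation is a Lipschitz function of $g_1(Z)$, $g_2(Z)$ and the interaction, with an absolute Lipschitz constant. It differs from $\log4$ by at most $4\omega$.

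Maurer (2016) shows that composing a vector-valued class with $\lambda$-Lipschitz functions gives Rademacher complexity at most $\sqrt2\lambda$ times the sum of the complexities of the coordinate classes. Each coordinate class here is an $\ell_1$ ball of affine functions, with complexity at most $C\omega\sqrt{(\log p)/n}$.

Symmetrization and the bounded differences inequality now bound the uniform deviation of the loss by $C\omega\sqrt{L/n}$, for all pairs. The excess risk is at most twice this amount. It equals the expected Kullback–Leibler divergence between $\pi$ and $\widehat\pi$, so Pinsker's inequality completes the proof. Solving the convex program to accuracy $\omega/\sqrt n$ changes only the constant. □

**Proof of Proposition 3:** Put $u=\gamma^{\mathsf T}X_B-\mu$ and $w=\kappa^2a\sqrt{|T|}/12$. Suppose, for a contradiction, that $\mathrm P(|h_j|\le R,\ |u|\ge w)<\kappa^2$.

For $k\in B$, let $E'_k$ be the part of $E_{j,k}$ on which $|u|<w$ for both values of $X_k$. Since $u$ does not involve $X_j$, this event depends only on the variables other than $X_j$ and $X_k$. By Proposition 1(i) and (ii), $2\kappa\,\mathrm P(E_{j,k}\setminus E'_k)<\kappa^2$. Hence $\mathrm P(E'_k)>\kappa/2$.

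Let $\phi$ be $u$ clipped to $[-w,w]$, and let $\partial_k\phi=(\phi|_{X_k=1}-\phi|_{X_k=-1})/2$. Conditioning on $X_{-k}$ gives

$$
\mathrm E(\phi\,r_k)=\mathrm E\{\operatorname{Var}(X_k\mid X_{-k})\,\partial_k\phi\}.
$$

For $k\in T\setminus B$ we have $\partial_k\phi=0$. For $k\in B$, we have $\xi_k\partial_k\phi\ge0$ everywhere and $\xi_k\partial_k\phi\ge a$ on $E'_k$. By Proposition 1(iii) and the balance of $\xi$,

$$
\frac{|T|\kappa^2a}{4}\le\frac{|B|\kappa^2a}{2}<\mathrm E\Big(\phi\sum_{k\in T}\xi_kr_k\Big)\le3w\sqrt{|T|}=\frac{|T|\kappa^2a}{4},
$$

which is impossible. □

**Proof of Proposition 4:** Identify $A$ with the subset $\{(k,A_k):A_k\ne0\}$ of $O\times\{-1,1\}$. Sauer's lemma states that a family of subsets of an $m$-element set that shatters no set of size $\nu+1$ has at most $\sum_{i\le\nu}\binom mi\le(m+1)^\nu$ members. Here $m+1\le2p$. It therefore suffices to show that the patterns of level at most $\nu$ shatter no set of size $\nu+1$.

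Suppose that they shatter such a set. No pattern contains both $(k,1)$ and $(k,-1)$, so the set has the form $\{(k,\sigma_k):k\in T\}$ with $|T|=\nu+1$.

Choose $\xi\in\{-1,1\}^T$ uniformly at random. Since $\mathrm E_\xi\mathrm E(\sum_k\xi_kr_k)^2\le|T|$, the vector $\xi$ is balanced with probability at least $2/3$. By symmetry, it agrees with $\sigma$ on at least half of $T$ with probability at least $1/2$. Fix a $\xi$ with both properties.

By shattering, some $A$ of level at most $\nu$ satisfies, for $k\in T$, that $A_k=\sigma_k$ exactly when $\xi_k=\sigma_k$. Thus $|T\cap\operatorname{supp}A|\ge|T|/2$. If $\xi_k\ne\sigma_k$ and $A_k\ne0$, then $A_k=-\sigma_k=\xi_k$. So $(T,\xi)$ is a witness for $A$ of size $\nu+1$, a contradiction. □

**Proof of Proposition 5:** In this proof, write $Z=X_{U\setminus B}$ and $W=X_B$. Both $\Delta$ and $G$ are determined by $(Z,W)$.

*Step 1: Thinning.* Let $v(z)=\operatorname{Var}(\Delta\mid G,Z=z)$ and $G'=G\cap\{v(Z)\ge\kappa^2\rho^2/4\}$. Apply (8) with $\mu(z)=\mathrm E(\Delta\mid G,Z=z)$. By Chebyshev's inequality, $G\setminus G'$ contributes at most $\kappa^2/4$ to that probability. Hence $\mathrm P(G')\ge\kappa^2/4$.

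Given the data, mark the observations independently, the $i$th with probability

$$
1_{G'}(x_i)\,e^{-2(R+1)}\cosh\{h_j(x_i)\}\exp\{-y_ih_\beta(x_i)\}.
$$

On $G'$ this number lies in $[e^{-3(R+1)},1]$. Let $I$ be the set of marked observations and $N=|I|$. Then $N$ is binomial with success probability at least $c_1=\kappa^2e^{-3(R+1)}/4$. Given that an observation is marked and has $Z=z$, the law of $(W,X_j)$ is

$$
f_z(w,y)\propto\mathrm P(W=w\mid G,Z=z)\,e^{y\Delta(z,w)}. \tag{9}
$$

*Step 2: Reduction to the marked sample.* Define a law $\mathrm P'$ as follows. The covariates $(x_{i,-j})_{i\le n}$ and the fiber have the same joint law as under $\mathrm P$. Given these, $y$ is drawn from (5) with $\gamma=\beta_B$, and the marks follow the same rule as before. Then

$$
\Phi=\frac{d\mathrm P'}{d\mathrm P}=\frac{\mathcal L_{U,B}(\beta_B)}{\mathcal L_{U,B}(\beta^0_B)}.
$$

Let $F_I\subseteq\{-1,1\}^I$ be the fiber of $y_I$ within the marked sample. Let $\mathcal G$ be generated by the covariates, $I$, $(y_i)_{i\notin I}$ and $F_I$. These determine the fiber of the full sample.

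Given $\mathcal G$, the law of $y_I$ under $\mathrm P$ is proportional to $\exp(\sum_{i\in I}y_i\Delta_i)$ on $F_I$. Under $\mathrm P'$ it is proportional to $\exp[\sum_{i\in I}y_i\{\beta_B^{\mathsf T}w_i-h_\beta(x_i)\}]$. The expression in braces is affine in $z_i$, so this second law is uniform on $F_I$. The affinity of the two conditional laws is therefore

$$
\mathcal A=\sum_{u\in F_I}\sqrt{\mathrm P(y_I=u\mid\mathcal G)/|F_I|}\ \le\ 1 .
$$

Now $\Phi$ is the product of $\mathrm E(\Phi\mid\mathcal G)$ and the ratio of these conditional laws. By the Cauchy–Schwarz inequality,

$$
\mathrm E\sqrt\Phi=\mathrm E\big\{\sqrt{\mathrm E(\Phi\mid\mathcal G)}\,\mathcal A\big\}\le\sqrt{\mathrm E\mathcal A^2}. \tag{10}
$$

*Step 3: Averaging over $W$.* Condition only on $I$ and $z_I=(z_i)_{i\in I}$. The partition of $\{-1,1\}^I$ into fibers is now fixed. The marked pairs $(w_i,y_i)$ have the product law $f(w,u)=\prod_{i\in I}f_{z_i}(w_i,u_i)$. Let $g(u)=\sum_wf(w,u)$.

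On a fiber $F$ we have $\mathrm P(y_I=u\mid\mathcal G)=f(w,u)/\sum_{u'\in F}f(w,u')$. The denominator is the probability of $(w,F)$, so it cancels on averaging:

$$
\mathrm E(\mathcal A^2\mid I,z_I)=\sum_F\frac1{|F|}\sum_{u,u'\in F}\ \sum_w\sqrt{f(w,u)f(w,u')}.
$$

The innermost sum equals $\sqrt{g(u)g(u')}\prod_{i:u_i\ne u'_i}b_i$. Here $b_i$ is the affinity between the laws of $w_i$ given $y_i=1$ and given $y_i=-1$.

Let $\Delta,\Delta'$ be independent draws from the law of $\Delta$ given $G$ and $Z=z_i$. By (9),

$$
b_i^{-2}=\mathrm Ee^{\Delta}\,\mathrm Ee^{-\Delta}=\mathrm E\cosh(\Delta-\Delta')\ge1+v(z_i)\ge1+\kappa^2\rho^2/4 .
$$

Hence $b_i\le\exp(-\kappa^2\rho^2/16)$. Using $\sqrt{g(u)g(u')}\le\{g(u)+g(u')\}/2$ and writing $d_H$ for Hamming distance, we obtain

$$
\mathrm E(\mathcal A^2\mid I,z_I)\le\sum_F\frac1{|F|}\sum_{u,u'\in F}g(u)\exp\{-\kappa^2\rho^2d_H(u,u')/16\}. \tag{11}
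$$

*Step 4: Counting fibers.* Since $|\Delta|\le2(R+1)$ on $G$, we have $\max_ug(u)\le e^{-c_2N}$ with $c_2=\log(1+e^{-4(R+1)})$. Choose $\eta\in(0,1/2)$ with binary entropy at most $c_2/2$. A Hamming ball of radius $\eta N$ then has at most $e^{c_2N/2}$ points.

A fiber is determined by at most $2d$ sums, each taking at most $n+1$ values. So there are at most $(n+1)^{2d}$ fibers. The terms of (11) with $d_H\le\eta N$ therefore total at most $(n+1)^{2d}e^{-c_2N/2}$. The other terms total at most $\exp(-\kappa^2\rho^2\eta N/16)$.

By Chernoff's bound, $\mathrm P(N<c_1n/2)\le e^{-c_1n/8}$. Thus, when $n\ge Cd\log(n+1)$,

$$
\mathrm E\mathcal A^2\le e^{-c_1n/8}+(n+1)^{2d}e^{-c_1c_2n/4}+e^{-\kappa^2\eta c_1n\rho^2/32}\le3e^{-2cn\rho^2}.
$$

Together with (10), this proves the proposition. □

**Proof of Proposition 6:** Round the entries of $\beta^0$ away from zero to multiples of $1/n$, and call the result $\beta^*$. By Proposition 1, this is a grid vector. It has sign pattern $s^0$, and its nonzero slopes have magnitude at least $\alpha$. Each partial derivative of $\log\mathcal L_{U,B}$ is at most $2n$ in magnitude, so

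$$
\log\mathcal L_{U,B}(\beta^*_B)\ge\log\mathcal L_{U,B}(\beta^0_B)-2|B|. \tag{12}
$$

Note that $H\ge2$ and $H\ge\log(n+1)$. For a false pattern $A$, put $U(A)=S\cup\operatorname{supp}A$ and

$$
\psi_{A,B}(\gamma)=\log\{\mathcal L_{U(A),B}(\gamma)/\mathcal L_{U(A),B}(\beta^0_B)\}.
$$

*Step 1: Screening.* Let $D(\beta)=\mathrm E(\tanh h_\beta-\tanh h_j)^2=\mathrm E\ell_n(\beta)-\mathrm E\ell_n(\beta^0)$. For $C_1$ large, $D(\beta^*)\le\{(d+1)/n\}^2\le\epsilon/2$. Also, by Hoeffding's inequality, $|\ell_n-\mathrm E\ell_n|\le\epsilon/4$ on the whole grid, except with probability $e^{-2H}$. On this event $\beta^*$ is a candidate, and every candidate has $D(\beta)\le2\epsilon$.

*Step 2: No coefficient vector does much better than the truth.* For fixed $\gamma$ we have $\mathrm Ee^{\psi_{A,B}(\gamma)}=1$. Consider the event

$$
\psi_{A,B}(\gamma)\le3H\{\nu(A)+|B|\}\quad\text{for all }A,\ B\text{ and grid values }\gamma. \tag{13}
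$$

By Markov's inequality and Proposition 4, it fails with probability at most

$$
\sum_{\nu\ge0}\sum_{m\ge1}(2p)^\nu(pK)^me^{-3H(\nu+m)}\le2e^{-2H}.
$$

*Step 3: Wrong coefficient vectors do much worse.* Put $\nu'=\max\{\nu(A),1\}$. We form a deterministic list of triples $(A,B,\beta)$, where $\beta$ is a grid vector supported in $U(A)$ with $D(\beta)\le2\epsilon$.

- If $A\ne0$, fix one witness $(T,\xi)$ of size $\nu(A)$ and take $B=T\cap\operatorname{supp}A$. Include those $\beta$ with $A_k\beta_k\ge\alpha$ on $B$. Here $\beta^0_B=0$.
- If $A=0$, take $T=B=\{k\}$ for each $k\in S$. Include those $\beta$ with $|\beta_k-\beta^0_k|\ge\alpha$.

In both cases $|B|\le|T|=\nu'$, and $T$ is disjoint from $U(A)\setminus B$. Moreover, $-\Delta$ equals $(\beta_B-\beta_B^0)^{\mathsf T}X_B$ plus a function of $X_{U(A)\setminus B}$. So Proposition 3 applies with $a=\alpha$. By the choice of $\epsilon$,

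$$
\mathrm P(|h_j|\le R,\ |h_\beta|>R+1)\le\frac{2\epsilon}{\{\tanh(R+1)-\tanh R\}^2}=\frac{\kappa^2}{2}.
$$

Hence (8) holds with $\rho=\min(1,\kappa^2\alpha\sqrt{\nu'}/12)$.

Since $\nu'\le2d$, we have $n\rho^2\ge cC_1H\nu'$. For $C_1$ large, Proposition 5 gives $\mathrm E\exp\{\psi_{A,B}(\beta_B)/2\}\le e^{-10H\nu'}$.

For each value of $\nu'$, the list contains at most $2(2p)^{\nu'}$ pairs $(A,B)$. Each pair has at most $K^{\nu'}$ values of $\beta_B$, and $\psi_{A,B}$ depends on $\beta$ only through $\beta_B$. By Markov's inequality,

$$
\psi_{A,B}(\beta_B)\le-10H\nu'\quad\text{for every listed triple}, \tag{14}
$$

except with probability at most $\sum_{\nu'\ge1}2(2pK)^{\nu'}e^{-5H\nu'}\le e^{-2H}$.

*Step 4: Comparison.* Work on the intersection of the three events. Let $t\ne s^0$ have $\mathcal C_t\ne\emptyset$, and let $A$ be the restriction of $t$ to $O$. The union of the supports of $s^0$ and $t$ is $U(A)$. Since $\beta^*\in\mathcal C_{s^0}$, (12) and (13) give

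$$
\Lambda(t,s^0)\le\max_B\big[3H\{\nu(A)+|B|\}+2|B|-4H|B|\big]\le3H\nu'.
$$

If $A\ne0$, take $B$ from Step 3. If $A=0$, take $B=\{k\}$ for some $k\in S$ with $t_k\ne s^0_k$. In either case, $(A,B,\beta)$ is listed for every $\beta\in\mathcal C_t$. By (12) and (14),

$$
\Lambda(s^0,t)\ge10H\nu'-2|B|-4H|B|\ge5H\nu'>\Lambda(t,s^0).
$$

Thus $s^0$ is selected, and the total failure probability is at most $4e^{-2H}$. □
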